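# How Many Tests Are Needed to Find an SIS Infection Source on a Regular Tree?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Jordan center estimator for the discrete time Susceptible-Infected-Susceptible (SIS) model reads the whole infected set. We ask how many nodes must be tested if tests are chosen adaptively, starting from one uniformly random infected node, and node names carry no information. For a supercritical infection that is alive at time $t$ on a regular tree of degree at least three, we find the exact exponent $\kappa$ for every infection probability except the local survival threshold. Below that threshold $\kappa>0$, and with $e^{(\kappa-\varepsilon)t}$ tests the error distance is linear in $t$ with high probability. Above it $\kappa=0$. On both sides, if $t$ and the infection probability are known, $e^{(\kappa+\varepsilon)t}$ tests give an error that is bounded in probability.

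## 1. Introduction

When recovery gives no immunity, a test shows whether an individual is infected now, and not whether she was infected earlier. The same is true of a computer that has been cleaned of a virus. An investigator who learns of one case must then choose whom to test, with no record of past infections to follow.

Source estimation from one snapshot was studied for the Susceptible-Infected (SI) model in [1], and for the Susceptible-Infected-Recovered (SIR) model in [2]. Luo and Tay [3] treated the SIS model on regular trees and found that the most likely infection path starts at a Jordan infection center; see also [4]. Their estimator needs the full snapshot, whose size is exponential in the elapsed time. Partial snapshots were considered for SI in [5] and for SIR in [6], but there the investigator does not choose what is observed. The closest works to ours are [7], which determines the adaptive query complexity on a path, and [8], which traces an outbreak backwards from one reported case. In both, queries can reveal infection times. We know of no earlier bounds for adaptive tests of an SIS snapshot.

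In this paper, we determine how far the data requirement of [3] can be reduced on regular trees of degree at least three. The search starts from a uniformly random infected node and may not use node names. Let $q$ be the infection probability, and let $q_1<q_2$ be the thresholds for survival and for local survival. For $q_1<q<q_2$, the infection leaves behind an empty ball around its source, containing $e^{\kappa t+o(t)}$ nodes. We show that this volume is the cost of finding the source. With exponentially fewer tests, the error is linear in $t$ (Theorem 1). With $e^{(\kappa+\varepsilon)t}$ tests and known $q$ and $t$, it is bounded in probability (Theorem 2). For $q>q_2$, the same accuracy needs only $e^{\varepsilon t}$ tests. The value $q=q_2$ is not covered.

The two thresholds were discovered by Pemantle [9] for the continuous time contact process. Our preliminary estimates adapt arguments of Morrow, Schinazi and Zhang [10], Lalley and Sellke [11], Lalley [12], and Liggett and Stacey (see [13]). In particular, the growth profile is from [12]. We prove these estimates because our model is different. Our search moves greedily towards older nodes, as in [8], but it has to infer their ages from the snapshot.

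Section 2 defines the problem, and Section 3 collects growth estimates. Section 4 proves the lower bound, Section 5 gives the matching estimator, and Section 6 concludes.

## 2. Problem Formulation

Let $G$ be the infinite regular tree of degree $b+1\ge3$, with distance $d$. We use the model of [3]. At time $0$ only the source $o$ is infected. A node that is infected, or has an infected neighbor, is infected in the next slot with probability $q\in(0,1)$, independently of other nodes. All other nodes are uninfected in that slot. Let $I_j$ be the infected set at time $j$.

At time $t$, given $I_t\neq\emptyset$, a uniformly random node $Y\in I_t$ is reported. A *test* of a node reveals whether it belongs to $I_t$.

**Definition 1.** A *strategy with $K$ tests* receives $Y$, tests at most $K$ nodes anywhere in $G$, and outputs a node $\hat s$. It may be adaptive and randomized, and its computation is unrestricted. It is *symmetric* if applying an automorphism of $G$ to the snapshot and the report applies the same automorphism to the law of its tests and output.

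Symmetry excludes rules such as "output $o$". Any strategy becomes symmetric if it is shown the tree rooted at $Y$, with the children of every node in random order.

Let $q_1$ be the infimum of those $q$ for which the infection survives forever with positive probability. Let $q_2$ be the infimum of those $q$ for which $o$ is infected infinitely often with positive probability. Let $p_j(n)$ be the probability that a given node at distance $n$ from $o$ belongs to $I_j$.

**Definition 2.** For $q>q_1$, let
$$\alpha_*=\inf\{n/j:\ j\ge1,\ b^np_j(n)>1\},\qquad \kappa=\alpha_*\log b .$$

The set is non-empty by Lemma 1 below.

## 3. Growth of the Infection on Regular Trees

Declare each *site* $(v,j)$, $j\geq1$, open with probability $q$, independently. An *open path* advances one slot and at most one hop at each step, and all its sites except possibly the first are open. Then $I_j$ is the set of nodes reached at time $j$ by open paths from $(o,0)$.

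We use the following notation.

- $B(v,r)$ is the ball of radius $r$ around $v$. It has at most $3b^r$ nodes.
- For $z\ne v$, the *branch* $T_z(v)$ consists of the nodes whose path to $v$ contains $z$. Its root is $z$, and the *depth* $|y|$ of a node $y$ in it is $d(y,z)$.
- $J_j$ is the set reached in $j$ slots from the root of a branch, by open paths that stay in the branch.
- $m_j=\mathbb E|I_j|$ and $\lambda=\lim_j j^{-1}\log m_j$. The limit exists because $m_{i+j}\le m_im_j$.
- $c$ and $C$ are positive constants that may change at each occurrence. They depend only on $b$, $q$ and parameters already fixed.

We need two facts about increasing events that depend on finitely many sites [14, Theorems 2.12 and 2.38]. The BK inequality says that the probability that several such events occur on disjoint sets of open sites is at most the product of their probabilities. Also, for any such event $\mathcal A$, the ratio $\log\mathbb P_q(\mathcal A)/\log q$ is non-increasing in $q$.

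### 3.1. Size of the infected set

**Lemma 1.** *The infection survives with positive probability if and only if $m_j>b+2$ for some $j$. In that case $\lambda>0$, and*

1. *$e^{\lambda j}\le m_j\le Ce^{\lambda j}$;*
2. *$\mathbb P(|J_j|\ge ce^{\lambda j})\ge c$;*
3. *$\mathbb P(0<|X_j|<e^{cj})\le Ce^{-cj}$ for both $X=I$ and $X=J$; and*
4. *$\mathbb P(0<|I_t|<e^{\lambda t}/t)\to0$.*

*Proof.* Let $S$ be a finite non-empty set. Call a branch $T_z(v)$, with $v\in S$ and $z$ adjacent to $v$, *free* if it misses $S$. Free branches are pairwise disjoint. In the smallest subtree containing $S$, the degrees of the nodes of $S$ sum to at most $2|S|-2$. Hence there are at least $|S|+2$ free branches. If $S$ lies in a branch $T$, all but at most one of them lie in $T$. Taking $S=I_i$ gives
$$m_{i+j}\ge m_i(m_j-1)/(b+1).\tag{1}$$

A state of size $n$ dies in one slot with probability at least $(1-q)^{(b+2)n}$. So $|I_j|\to\infty$ almost surely on survival, and a positive survival probability implies $m_j\to\infty$. Conversely, if some $m_j>b+2$, then (1) gives $\lambda>0$. We deduce the four claims from this, and claim 2 implies survival.

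Submultiplicativity gives $m_j\ge e^{\lambda j}$, so $m_j-1\ge cm_j$ for $j\ge1$. By (1), a constant multiple of $m_j$ is supermultiplicative. This proves claim 1.

Splitting two open paths at their last common site and using the BK inequality gives
$$\mathbb E|J_j|^2\le\mathbb E|I_j|^2\le\sum_{i\le j}m_im_{j-i}^2\le Ce^{2\lambda j}.$$
Splitting a path at its last visit to $o$ gives $m_j\le1+(b+1)\sum_{i<j}\mathbb E|J_i|$. For a large constant $i_0$, the terms with $i<j-i_0$ contribute at most $e^{\lambda j}/2$. Since $\mathbb E|J_{i+1}|\ge q\,\mathbb E|J_i|$, we obtain $\mathbb E|J_j|\ge ce^{\lambda j}$. The Paley–Zygmund inequality proves claim 2.

Apply claim 2 in free branches. From any state of size $n$ and for $\ell\ge1$,
$$|X_\ell|\ \text{ stochastically dominates }\ ce^{\lambda\ell}\,\mathrm{Bin}(n,c).\tag{2}$$
Let $\phi(S)=1/|S|$ and $\phi(\emptyset)=0$. By (2), $\mathbb E\phi(X_\ell)\le e^{-cn}+Ce^{-\lambda\ell}/n\le1/(2n)$ when $n\ge n_0$ and $\ell$ is large. For $n<n_0$, wait until the size first reaches a large number $n'$, and then use (2). This gives
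$$\mathbb E\phi(X_\ell)\le\big(1-(1-q)^{(b+2)n'}\big)^{\lfloor\ell/2\rfloor}+(1-c)^{n'}+Ce^{-\lambda\ell/2},$$
which is at most $1/(2n_0)$ for suitable $n'$ and $\ell$. Thus $\mathbb E\phi(X_j)\le2^{-\lfloor j/\ell\rfloor}$, and Markov's inequality proves claim 3. Claim 4 follows from claim 3 at time $\lfloor(\log t)/(2\lambda)\rfloor$ and (2). ∎

Suppose that $q>q_1$ and that a random set $U\subseteq I_t$ is determined before $Y$ is drawn. By claim 4,
$$\mathbb P(Y\in U\mid I_t\ne\emptyset)\le Cte^{-\lambda t}\,\mathbb E|U|+o(1),\tag{3}$$
where the last term does not depend on $U$.

### 3.2. Position of the infected set

For rational $\alpha\in[-1,1]$, let
$$\Phi(\alpha)=\inf\{-j^{-1}\log p_j(|\alpha|j):\ j\geq 1,\ \alpha j\in\mathbb Z\}.$$
Concatenating paths gives $p_{i+j}(|n+n'|)\ge p_i(|n|)p_j(|n'|)$. Hence $\Phi$ is convex and even, with values in $[0,\log(1/q)]$. It extends to a convex function on $[-1,1]$, continuous in the interior and non-decreasing on $[0,1]$. For $n\le j$,
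$$p_j(n)\le e^{-j\Phi(n/j)}.\tag{4}$$

The *growth profile* $\Gamma(\alpha)=\alpha\log b-\Phi(\alpha)$ is concave. For $q>q_1$ we have $\alpha_*=\inf\{\alpha\ge0:\Gamma(\alpha)>0\}<1$. If $\alpha_*>0$, then $\Gamma(\alpha_*)=0$, and $\Gamma$ is negative and increasing on $[0,\alpha_*)$.

We will also use *blocks*. Given integers $1\le n\le j$ and $R\ge1$, put $N=j+Rn$ and $M=(R+1)j$. Let $a$ be the probability that $J_M$ contains a given node of depth $N$. Then
$$a\ge q^jp_j(n)^R,\tag{5}$$
because after $j$ steps straight down, none of the $R$ pieces of duration $j$ can leave the branch. Restart from every node reached at depth $N$, inside its own branch. This embeds in $J$ a Galton–Watson process with bounded offspring and mean $\mu=b^Na$. If $\mu>1$, its $l$th generation has at least $\mu^l/2$ members with probability at least $c$, by the Paley–Zygmund inequality.

**Lemma 2.** *Let $q>q_1$.*

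1. *If $0<\alpha<\alpha_*$, then $\mathbb P(I_t\cap Q\neq\emptyset)\le Ce^{-ct}$ for every set $Q$ of at most $3b^{\alpha t}$ nodes.*
2. *If $\alpha>\alpha_*$, then for every $i$, the set $J_i$ contains a node of depth at most $\alpha i$ with probability at least $c$.*

*Proof.* By (4), the expected number of infected nodes in $B(o,\alpha t)$ is at most $Cte^{t\Gamma(\alpha)}$. The expected number in the rest of $Q$ is at most $|Q|e^{-t\Phi(\alpha)}\le3e^{t\Gamma(\alpha)}$. This proves claim 1.

For claim 2, choose $n/j<\alpha$ with $b^np_j(n)>1$. For large $R$, the block has $N/M<\alpha$ and $\mu>1$. Let the root stay infected for $i\bmod M$ slots, and then require the embedded process to survive. ∎

Lemma 2, with Lemma 1(3) and free branches, shows that $d(o,I_t)/t\to\alpha_*$ in probability given $I_t\ne\emptyset$. So $\kappa$ is the growth exponent of the empty ball around the source.

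Fix an end of $G$, and define heights $H$ so that $H(o)=0$ and a step towards the end increases $H$ by one. Let $W_j=\mathbb E\sum_{y\in I_j}b^{H(y)/2}$. At most $b^{n-i}$ nodes at distance $n$ from $o$ are reached by $i$ steps up followed by $n-i$ steps down. Therefore
$$W_{i+j}\le W_iW_j,\qquad b^{n/2}p_j(n)\le W_j\le\sum_{n'\le j}(n'+1)b^{n'/2}p_j(n').\tag{6}$$
Finally, let $\beta(q)=\inf_{1\le n\le j}\{-n^{-1}\log p_j(n)\}$.

**Proposition 1.** *We have $q_1<q_2$ and $1/(1+2\sqrt b)\le q_2\le1/\sqrt b$. Moreover,*

1. *if $q>q_2$, then $\beta=0$ and $\kappa=0$; and*
2. *if $q_1<q<q_2$, then $\kappa\ge\Phi(0)>0$, $\kappa\ge-2\log(q(1+2\sqrt b))$, and*
$$p_j(n)\le b^{-n/2}e^{-j\Phi(0)}.\tag{7}$$

*Proof.* We first use the recursion of [11]. Fix a block with offspring number $\xi$, and let $\rho_l$ be the probability that $J_{2lM}$ contains the root. The infection can descend to depth $N$, return to one of the nodes it reached there after $2lM$ further slots, and climb back. By time reversal, the climb has probability $a$. Thus
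$$\rho_{l+1}\ge a\,\mathbb E[1-(1-\rho_l)^\xi].$$
The right side is increasing in $\rho_l$ and has derivative $b^Na^2$ at zero. Hence $\rho_l\ge c\gamma^l$ whenever $0<\gamma\le1$ and $\gamma<b^Na^2$. If $\Phi(0)>0$, comparison with (4) gives $b^Na^2\le e^{-2M\Phi(0)}$. Letting $R\to\infty$ in (5) then gives (7).

If $\beta<\frac12\log b$, then by (5) we can take $\gamma=1$, and so $\inf_jp_j(0)>0$. Whenever this infimum $\rho$ is positive, $o$ is infected infinitely often with probability at least $\rho$. On that event every node is almost surely infected at some time. The strong Markov property gives $\liminf_jp_j(n)\ge\rho^2$ for all $n$, and so $\beta=0$.

If $\beta>\frac12\log b$, it follows that $\inf_jp_j(0)=0$. The tail of the sum in (6) is small uniformly in $j$, since $p_j(n)\le e^{-\beta n}$. Its first terms are small for suitable $j$, since $p_j(n)\le q^{-n_0}p_{j+n_0}(0)$ for $n\le n_0$. Hence some $W_j<1$. By (6), this implies $\Phi(0)>0$, which rules out local survival.

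For $q<q'$, the second fact quoted from [14] gives $\beta(q')\le(\log q'/\log q)\beta(q)$. So $\beta$ is strictly decreasing where it is positive. The last two paragraphs now show that $\beta>\frac12\log b$ for $q<q_2$, and that $\beta=\Phi(0)=0$ for $q>q_2$. In the first case $\Gamma(\alpha)\le\alpha\log b-\Phi(0)$ gives $\kappa\ge\Phi(0)$. In the second, concavity of $\Gamma$ gives $\kappa=0$.

The explicit bounds follow from $\beta\le\log(1/q)$ and $b^{n/2}p_j(n)\le W_1^j$, where $W_1=q(1+2\sqrt b)$.

Lastly, $q_1\geq 1/(b+2)$, and the survival criterion in Lemma 1 is an open condition on $q$. So at $q_1$ we have $b^np_j(n)\le m_j\le b+2$ for all $n,j$. Concatenation gives $\beta(q_1)\ge\log b$. Thus some $W_j<1$ at $q_1$, and by continuity also slightly above $q_1$. This proves $q_1<q_2$. ∎

## 4. Lower Bound on the Number of Tests

The reported node descends from some node that was infected early on. We show that a strategy with few tests sees only descendants of that node, and that these do not lead it to the source.

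**Theorem 1.** *Let $q_1<q<q_2$ and $0<\varepsilon<\kappa$. There is $\delta>0$ such that*
$$\mathbb P\big(d(\hat s,o)\le\delta t\mid I_t\ne\emptyset\big)\to0\qquad(t\to\infty),$$
*uniformly over symmetric strategies with at most $e^{(\kappa-\varepsilon)t}$ tests. The strategies may know $q$ and $t$.*

*Proof.* By Lemma 2(1), there is $c_1>0$ such that every fixed set of at most $e^{(\kappa-\varepsilon)t}$ nodes meets $I_t$ with probability at most $Ce^{-c_1t}$. Choose $\eta\in(0,1)$ with $\eta\log b<c_1$, and then $\delta>0$ with $\delta\log b<\lambda\eta$. Put $\sigma=\lceil\eta t\rceil$, and let $S_z$ be the set reached at time $t$ from $(z,\sigma)$.

Use the same random seed for all runs of the strategy. Let $U$ be the set of $y\in I_t$ for which the run on snapshot $I_t$ and report $y$ has its output in $B(o,\delta t)$. For $y\in S_z$, let $Q(z,y)$ and $\hat s(z,y)$ be the tested set and the output of the run on snapshot $S_z$ and report $y$.

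Every $y\in U$ lies in $S_z$ for some $z\in I_\sigma\subseteq B(o,\sigma)$. Then $S_z\subseteq I_t$, and the two runs agree unless $Q(z,y)$ meets $I_t\setminus S_z$. Hence $|U|\le U_1+U_2$, where
$$U_1=\#\{(z,y):z\in B(o,\sigma),\ y\in S_z,\ Q(z,y)\cap(I_t\setminus S_z)\ne\emptyset\},$$
$$U_2=\#\{(z,y):z\in G,\ y\in S_z,\ \hat s(z,y)\in B(o,\delta t)\}.$$

To bound $U_1$, fix $z$. Reveal the seed, and all sites examined when the infection is run from $(z,\sigma)$ to time $t$. This determines $S_z$ and every $Q(z,y)$. An open path ending at time $t$ outside $S_z$ uses no revealed site, since every revealed open site is reached from $(z,\sigma)$. Such a path therefore remains open if the revealed sites are resampled. The resampled configuration has the original law and is independent of what was revealed. Therefore
$$\mathbb EU_1\le3b^\sigma\cdot m_{t-\sigma}\cdot Ce^{-c_1t}\le Ce^{(\lambda-c)t}.$$

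To bound $U_2$, let $\nu(z,v)=\mathbb E\,\#\{y\in S_z:\hat s(z,y)=v\}$. Some automorphism exchanges $z$ and $v$, so symmetry gives $\nu(z,v)=\nu(v,z)$. Thus $\sum_z\nu(z,v)=\sum_z\nu(v,z)=m_{t-\sigma}$, and
$$\mathbb EU_2=|B(o,\delta t)|\,m_{t-\sigma}\le Ce^{(\lambda-c)t}.$$
The theorem follows from (3). ∎

The bound applies even when the full snapshot makes the problem easy. If $bq>1$, the open paths that move outwards in every slot form a supercritical branching process. With probability bounded away from zero, they reach distance $t$ through two different neighbors of $o$, and then $o$ is the unique Jordan center (cf. [2]).

For example, take $b=100$ and $q=1/50$. The estimator of [3] is then exactly right with probability bounded away from zero, and $\mathbb E|I_t|\le2.04^t$. Yet $e^\kappa\ge(50/21)^2>5.6$, so $5.6^t$ adaptive tests leave a linear error.

## 5. Test Based Estimation for Regular Trees

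In this section $q>q_1$ and $q\ne q_2$. The strategy knows $q$ and an integer $L$ with $t\le L\le2t$. All estimates are uniform in $L$. Fix $\delta\in(0,1/3)$, and let
$$\theta=\sqrt b\,e^{\Phi(0)/2}\quad\text{if }q<q_2,\qquad\theta=be^{-\delta}\quad\text{if }q>q_2 .$$

### 5.1. Age of a branch

We use $Z_j=\sum_{y\in J_j}\theta^{-|y|}$ as a clock. Let $u_j$ be a median of $Z_j$ given $J_j\ne\emptyset$. The next proof uses early branching to produce many independent trials, as is usual in tightness proofs for branching random walks (cf. [15]).

**Lemma 3.** *For all $j,r\ge0$, $\ \mathbb P(J_j\ne\emptyset,\ |\log(Z_j/u_j)|>r)\le Ce^{-cr}$.*

*Proof.* Let $c_2$ be the constant $c$ of Lemma 1(3), let $\ell$ be large, and put $\pi=e^{-c_2\ell/2}$. Suppose first that $j\ge\ell$, and choose $\zeta$ with
$$\mathbb P(Z_{j-\ell}>\zeta)\le\pi\le\mathbb P(Z_{j-\ell}\ge\zeta).$$
Lemma 1(2) gives $\zeta>0$. Since $\mathbb E[Z_{i+1}\mid J_i]\le(\theta+1+b)Z_i$, we have $Z_j\le(\theta+1+b)^\ell\zeta/\pi$ except with probability $2\pi$.

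Except with probability $Ce^{-c_2\ell}$, a non-empty $J_\ell$ has at least $e^{c_2\ell}/(\ell+1)$ nodes at one depth. Their branches carry independent copies of $Z_{j-\ell}$. The probability that all these copies are below $\zeta$ is at most $\exp(-e^{c_2\ell/2}/(\ell+1))$. Otherwise $Z_j\ge\theta^{-\ell}\zeta$.

So, outside an event of probability $Ce^{-c\ell}$, either $J_j=\emptyset$ or $\log Z_j$ lies in a deterministic interval of length $C\ell$. This also holds for $j<\ell$, where $\theta^{-\ell}\le Z_j\le2b^\ell$ on $\{J_j\neq\emptyset\}$. Since $\mathbb P(J_j\ne\emptyset)\ge c$, the interval contains $\log u_j$ for large $\ell$. Take $\ell$ proportional to $r$. ∎

For a subset $S$ of a branch, we estimate $\sum_{y\in S}\theta^{-|y|}$ by a quantity $\hat Z(S)$.

- If $q<q_2$, test all nodes of depth at most $(\alpha_*+\delta)L$, and restrict the sum to them.
- If $q>q_2$, test $\lceil e^{2\delta L}\rceil$ independent uniform nodes at each depth $n\le L$. Let $\hat Z(S)$ be the sum over $n$ of $e^{\delta n}$ times the fraction of the depth $n$ samples that lie in $S$.

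Samples are drawn independently for different branches, and only once for each. In both cases $\hat Z$ is additive in $S$. It uses at most $CLe^{(\kappa+(2+\log b)\delta)L}$ tests.

**Lemma 4.**

1. *There is $c_0>0$ such that for all $i,j\ge0$, we have $u_{j+i}\le Ce^{-c_0i}u_j$ if $q<q_2$, and $u_{j+i}\ge ce^{c_0i}u_j$ if $q>q_2$.*
2. *For $j\le t$ and $r\ge0$, with $\log0=-\infty$,*
$$\mathbb P\big(J_j\ne\emptyset,\ |\log(\hat Z(J_j)/u_j)|>r\big)\le Ce^{-cr}+Ce^{-ct}.$$

*Proof.* In each case we prove claim 1 and the bound
$$\mathbb P\big(|\hat Z(J_j)-Z_j|>e^{-ct}u_j\big)\le Ce^{-ct}.\tag{8}$$
By (8) and Lemma 3, $\hat Z(J_j)$ is within a factor of two of $Z_j$ except with probability $Ce^{-ct}$. Claim 2 then follows from Lemma 3.

Let $q<q_2$. Measure heights towards an end outside the branch. By (6) and (7),
$$\mathbb E[Z_{j+i}\mid J_j]\le e^{i\Phi(0)/2}W_iZ_j\le(i+1)^2e^{-i\Phi(0)/2}Z_j .$$
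Take $c_0=\Phi(0)/4$. By Lemma 3 and Markov's inequality, $\mathbb P(Z_{j+i}>Ce^{-c_0i}u_j)$ is uniformly small for large $C$. Since $\mathbb P(Z_{j+i}\ge u_{j+i})\ge c$, claim 1 follows.

By (7), the convex function $\Phi(\alpha)-\frac\alpha2\log b$ on $[0,1]$ is smallest at zero, so it is non-decreasing. Its value at $\alpha_*$ is $\frac{\alpha_*}2\log b$. An untested depth $n$ exceeds $\alpha_*j+\delta t$. By (4), its expected contribution to $Z_j$ is at most
$$b^np_j(n)\theta^{-n}\le b^{-\alpha_*j/2}e^{-n\Phi(0)/2}\le\theta^{-\alpha_*j}e^{-\delta\Phi(0)t/2}.$$
At most $t$ such depths contribute. Lemmas 2(2) and 3 give $u_j\ge c\theta^{-\alpha j}$ for any fixed $\alpha>\alpha_*$. Taking $\alpha$ close to $\alpha_*$ gives $\mathbb E[Z_j-\hat Z(J_j)]\le Ce^{-ct}u_j$, which proves (8).

Now let $q>q_2$. Since $\beta=0$, we can choose $n,j'$ with $p_{j'}(n)>e^{-\delta n}$. By (5), there is a block with $\mu>\theta^N$. Let the root stay infected for $i\bmod M$ slots, and then run $l=\lfloor i/M\rfloor$ generations. With probability at least $c$, there are at least $\mu^l/2$ members. Each starts an independent copy of $Z_j$, which is at least $u_j$ with probability at least $c$. So $Z_{j+i}\ge c(\mu/\theta^N)^lu_j$ with probability at least $c$, and Lemma 3 gives claim 1. In particular, $u_j\ge c$.

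Given $J_j$, the estimate $\hat Z(J_j)$ has mean $Z_j$ and variance at most $e^{\delta t}e^{-2\delta L}Z_j\le e^{-\delta t}Z_j$. Except with probability $Ce^{-ct}$, we have $Z_j\le e^{\delta t/2}u_j$, and the variance is then at most $Ce^{-\delta t/2}u_j^2$. Chebyshev's inequality proves (8). ∎

Define the *score* $f(T)$ of a branch $T$ to be the least $j\in\{0,\dots,L\}$ that minimizes $|\log\hat Z(I_t\cap T)-\log u_j|$. Set $f(T)=0$ if $\hat Z(I_t\cap T)=0$.

The infection may enter a branch many times. Let $J^{(i)}$ be the set reached at time $t$ by open paths in $T$ that start from its root at time $t-i$. If the root is infected at time $t-i$, we speak of an *entry of age $i$*. The entry *survives* if $J^{(i)}\ne\emptyset$. When $o\notin T$, the set $I_t\cap T$ is the union of the $J^{(i)}$ over all entries.

**Lemma 5.** *For every branch $T$ and integers $0\le j,r\le t$, there is an event $E(T,j,r)$ of probability at most $Ce^{-cr}$, determined by the sites and samples of $T$, with the following property. If it does not occur and $o\notin T$, then*

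1. *$f(T)\le j+r$, provided that all entries have age at most $j$; and*
2. *$f(T)\ge j-r$, provided that some entry of age at least $j$ survives and, when $q<q_2$, no entry has age less than $j$.*

*Proof.* For bounded $r$, take the certain event. For large $r$, take the event that some $i\le t$ has $J^{(i)}\neq\emptyset$ and
$$|\log(\hat Z(J^{(i)})/u_i)|>c_0(r+|i-j|)/4 .$$
Summing Lemma 4(2) over $i$ bounds its probability. Suppose that it does not occur, and put $\Delta=\log\hat Z(I_t\cap T)-\log u_j$.

In claim 1 for $q>q_2$, and in claim 2 for $q<q_2$, sum over all entries. Lemma 4(1) bounds the sum by a geometric series, giving $\Delta\le c_0r/4+C$. In the other two cases, keep one surviving entry. This gives $\Delta\ge-c_0r/4-C$. If no entry survives, then $f(T)=0$ and claim 1 is trivial; otherwise $\Delta$ is finite.

By Lemma 4(1), an index $j'$ that violates the claim has $\log u_{j'}-\log u_j\ge c_0r-C$ in the first two cases, and $\log u_{j'}-\log u_j\le-c_0r+C$ in the other two. For large $r$, the index $j$ fits strictly better than $j'$. ∎

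### 5.2. Age of a node

Root $G$ at $o$. If a node $w$ is first infected at a time $\tau\le t$, its *age* is $A(w)=t-\tau$. Age increases by at least one with each hop towards $o$.

For a constant $k$, let $F(w)$ be the $b^k$th largest of the $b^k+b^{k-1}$ scores $f(T_z(w))$ with $d(z,w)=k$. At most $b^{k-1}$ of these nodes $z$ are not descendants of $w$. Hence $F(w)=0$ if $w$ has never been infected.

Let $E^*(w,j,r)$ be the event that at least $b^k/2$ of the independent events $E(T_z(w),j,r)$ occur. By Lemma 5(1),
$$A(w)\le j\ \text{ and }\ F(w)>j+r\quad\text{imply}\quad E^*(w,j,r).\tag{9}$$
Its probability is at most $2^{2b^k}(Ce^{-cr})^{b^k/2}$. We fix $k$ so large that
$$\mathbb P(E^*(w,j,r))\le Cb^{-2r/\delta}\qquad(0\le j,r\le t).\tag{10}$$

Put $h=\lceil\delta L\rceil$ and $g=\lceil\delta't\rceil$, where $\delta'>0$ is chosen sufficiently small after $\delta$ and $k$. Let $P$ be the path in $G$ from $o$ to $Y$.

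**Lemma 6.** *Given $I_t\ne\emptyset$, with probability tending to one, every site $(x,\sigma)$ on every open path from $(o,0)$ to $(Y,t)$ satisfies the following.*

1. *$A(x)\le t-\sigma+g$.*
2. *If $\sigma+g\le t$, then $(x,\sigma)$ reaches at least $e^{\lambda g/2}$ nodes at time $\sigma+g$.*
3. *If $q<q_2$, no node of $B(x,g+k)$ is infected at a time in $(\sigma+h/3,t]$.*

*Proof.* By (3), it suffices to bound the expected number of $y\in I_t$ that violate a claim by $Ce^{(\lambda-c)t}$. For claims 1 and 2, that number is at most
$$\sum_\sigma\sum_{i<\sigma-g}m_im_{t-\sigma}\qquad\text{and}\qquad\sum_{\sigma\le t-g}m_\sigma e^{\lambda g/2}m_{t-\sigma-g},$$
respectively. Lemma 1(1) gives the required bounds.

If claim 3 fails, there is an open path through $(x,\sigma)$ to $(y,t)$, and another from $(o,0)$ to some $(z,s)$ with $z\in B(x,g+k)$ and $\sigma+h/3<s\leq t$. Let $(x',i)$ be their last common site. Fix $\sigma,s,i$, apply the BK inequality, and sum over the nodes as follows.

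If $i\le s-h/9$, cut the first path at $(x,\sigma)$ and $(x',i)$. Its three pieces contribute at most $Ce^{\lambda t}$. By (7), the disjoint piece from $(x',i)$ to $(z,s)$ contributes at most $3b^{g+k}e^{-\Phi(0)h/9}$.

If $i>s-h/9$, then $i-\sigma>2h/9$. Discard the piece between $(x,\sigma)$ and $(x',i)$. Summing over $y,x',z,x$ in this order gives
$$m_{t-i}\cdot m_{s-i}\cdot3b^{g+k}\cdot m_\sigma\le Cb^ge^{\lambda(t-h/9)}.$$
There are at most $(t+1)^3$ choices of times, so both contributions are small enough when $\delta'$ is small. ∎

**Lemma 7.** *Given $I_t\ne\emptyset$, the first two claims below hold with probability tending to one.*

1. *Every node $w$ that has been infected has $F(w)\le A(w)+h$.*
2. *For every $x\in P$, some $w\in B(x,h)$ has $F(w)\ge A(x)-h$.*
3. *For every $\eta>0$ there is $D_0$ such that, for large $t$ and with conditional probability at least $1-\eta$, some $w\in B(o,D_0)$ has $F(w)\ge t-D_0$.*

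*Proof.* Conditioning on $I_t\neq\emptyset$ multiplies failure probabilities by at most a constant. Claim 1 follows from (9), (10) and a union bound over $w\in B(o,t)$ and $j\le t$.

For $w\ne x$ and $s+k\le t$, call $(w,s)$ *fertile* relative to $x$ if two conditions hold. First, open paths in $T_w(x)$ from $(w,s)$ reach all $b^k$ nodes $z$ of depth $k$ at time $s+k$. Second, from each such $(z,s+k)$ an open path in $T_z(x)=T_z(w)$ reaches time $t$. This event has probability at least $c$ and depends only on sites of $T_w(x)$ after time $s$.

Put $r=\lfloor h/3\rfloor$, so that $g+k\le r$ for large $t$. With probability tending to one, the following hold for all $x\in B(o,t)$, $\sigma\le t-h/2$ and $j\le t$.

- If $(x,\sigma)$ reaches at least $e^{\lambda g/2}$ nodes at time $\sigma+g$, then at least $t+1$ of the sites reached are fertile and at a common distance from $x$. Indeed, at least $(e^{\lambda g/2}-1)/g$ of them are at a common positive distance, and these are fertile independently. The failure probability is doubly exponentially small in $t$.
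- At each distance between $1$ and $g+k$ from $x$, fewer than $t$ nodes $z$ satisfy $E(T_z(x),j,r)$. By independence, the failure probability at a given distance is at most $(Cb^{g+k}e^{-cr})^t\le e^{-ct^2}$.

Now let $x\in P$. An open path from $(o,0)$ to $(Y,t)$ visits $x$ at some time $\sigma$, and we apply Lemma 6 there. If $\sigma>t-h/2$, then $A(x)\le h$ and we can take $w=x$.

Otherwise let $j=t-\sigma-r$. Among the $t+1$ fertile sites, choose $(w,\sigma+g)$ so that $o\notin T_w(x)$ and none of the $b^k$ events $E(T_z(w),j,r)$ at depth $k$ in $T_w(x)$ occurs. Each of these $b^k$ branches has a surviving entry of age $t-\sigma-g-k\ge j$. If $q<q_2$, Lemma 6(3) excludes entries of age less than $j$. Lemma 5(2) now gives $F(w)\ge t-\sigma-2r\ge A(x)-h$. This proves claim 2.

For claim 3, we choose three constants in turn, each making a failure probability as small as desired. By Lemma 1(3), choose $s$ so that a non-empty $I_s$ is likely to contain a node $w$ with $(w,s)$ fertile relative to $o$. Next choose $s'\ge s+k$; if $q<q_2$, use (7) to make it unlikely that any node of $B(o,s+k)$ is infected after time $s'$. Finally, choose $r'$ so that it is unlikely that any $E(T_z(o),t-s',r')$ with $z\in B(o,s+k)\setminus\{o\}$ occurs. Lemma 5(2) gives $F(w)\ge t-s'-r'$, so we take $D_0=s'+r'$. ∎

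### 5.3. Source associated with the largest age

The estimator starts at $Y$ and makes $\lceil1/\delta\rceil+2$ moves. From the current node $v$, it computes $F$ on $B(v,6h)$ and moves to a uniformly chosen maximizer. It outputs the last node. This strategy is symmetric.

**Theorem 2.** *Let $q>q_1$, $q\ne q_2$ and $\varepsilon>0$. For sufficiently small $\delta$, this strategy, which knows $q$ and an integer $L\in[t,2t]$, uses at most $e^{(\kappa+\varepsilon)L}$ tests for large $L$ and satisfies*
$$\lim_{D\to\infty}\ \limsup_{t\to\infty}\ \max_{t\le L\le2t}\ \mathbb P\big(d(\hat s,o)>D\mid I_t\ne\emptyset\big)=0 .$$
*In particular, $e^{(\kappa+\varepsilon)t}$ tests suffice when $t$ is known.*

*Proof.* The strategy scores at most $Cb^{6h}$ branches. It therefore uses at most $CLe^{(\kappa+(2+7\log b)\delta)L}$ tests, which is within the budget for small $\delta$.

Fix $\eta>0$, and assume the three conclusions of Lemma 7, with $t$ so large that $D_0<h\le t$. Suppose that the current node $v$ is within $2h$ of $P$ and that $d(v,o)>5h$. We show that the next node $v'$ is also within $2h$ of $P$, and that $F(v')\ge F(v)+h$.

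Let $x$ be the node of $P$ closest to $v$. Then $v$ is $x$ or a descendant of $x$, so $F(v)\le A(x)+h$. The node $3h$ hops from $x$ towards $o$ has age at least $A(x)+3h$. By Lemma 7(2), some $w\in B(v,6h)$ has $F(w)\ge A(x)+2h$. Hence $F(v')\ge F(v)+h>0$, and $v'$ has been infected.

Let $x'$ be the node of $P$ closest to $v'$, and suppose that $d(v',x')>2h$. Either $x'=x$ or $x'$ lies between $v$ and $v'$, so $d(v,x')\le4h$. Lemma 7(2) at $x'$ then gives $F(v')\ge A(x')-h$. But Lemma 7(1) gives
$$F(v')\le A(x')-d(v',x')+h<A(x')-h,$$
a contradiction.

Since $0\le F\le L$ and $h\ge\delta L$, the search enters $B(o,5h)$ within $\lceil1/\delta\rceil+1$ moves. By Lemma 7(3), the next node has $F\ge t-D_0$. The value of $F$ never decreases, so $F(\hat s)\ge t-D_0>0$.

Thus $\hat s$ has been infected, and $A(\hat s)\le t-n$ with $n=d(\hat s,o)$. If $n>D>D_0$, then (9) shows that $E^*(\hat s,t-n,n-D_0-1)$ occurs. By (10), the probability that this happens for any node is at most
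$$\sum_{n>D}Cb^nb^{-2(n-D_0-1)},$$
which tends to zero as $D\to\infty$. Since $\eta$ was arbitrary, the theorem follows. ∎

## 6. Conclusion

On regular trees of degree at least three, we have found the optimal exponent of the number of tests needed to locate a supercritical SIS source. The result concerns symmetric strategies that start from a uniformly random case and know $q\ne q_2$ and $t$. For $q_1<q<q_2$, the error falls from linear to bounded as the test exponent passes that of the empty ball around the source. For $q>q_2$, the exponent is zero.

We have not determined the exponent at $q=q_2$, or whether polynomially many tests suffice above $q_2$. We have also counted only tests, and not the work of computing the medians $u_j$.
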